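# Common Correlated Effects Inference without Regularization

Claude

*Autonomous unpublished manuscript*

**Summary.** With more cross-section averages than factors, the common correlated effects (CCE) estimator can have a non-normal limit. Regularizing the averages restores normality, but only pointwise. It has remained open whether the bootstrap is at least conservative, and whether uniformly valid inference is possible. We first show that the ordinary percentile interval is conservative despite the non-normal limit. This holds for a broad family of CCE estimators when $T$ is fixed, and for the pooled estimator at any $T$ when its rate is $\sqrt N$. We then construct an estimator whose $t$-ratio is uniformly standard normal, for $T$ fixed or growing as fast as $N$. It selects no rank, needs no factor model for the regressors, and converges as fast as if the factors were observed. With strong factors it needs no condition on mean loadings once $T\to\infty$, however slowly. For fixed $T$, no method can dispense with the condition it uses.

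## 1. Introduction

The CCE approach of Pesaran (2006) replaces unobserved factors by cross-section averages of observed variables. Researchers rarely know how many averages are needed, and the redundant ones are not harmless. They alter the bias (Karabıyık et al., 2017), and under less restrictive assumptions normality itself can fail (Juodis et al., 2021).

Juodis (2022) studies regressors that contain additional factors with zero mean loadings. The pooled estimator is then generally only $\sqrt N$-consistent and non-normal. He restores normality by estimating the rank of the averages and truncating them. His Supplementary Appendix records what remains unresolved:

- With uncorrelated loadings, a degenerate U-statistic enters the limit and defeats the bootstrap (Section S.1.3).
- With small mean loadings, rank selection fails and so does inference (Section S.3.2).
- It is not known when the bootstrap is conservative under a non-normal limit (Section S.1.3).

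This paper makes three contributions.

First, we show that redundant averages do not invalidate the percentile bootstrap for the unregularized estimator (Theorems 1 and 2). The bootstrap need not reproduce the limit distribution. It is enough that the limit is an odd function of a Gaussian variable, and this follows because CCE uses the averages only through their span.

Second, we solve the uniformity problem (Theorem 3). We add a second set of averages, weighted by estimated loadings. One estimator and one clustered standard error are then valid whether $T$ is fixed or large, whether averages are redundant or nearly so, whatever the correlation among the loadings, and whether slope heterogeneity is absent, small or large. With homogeneous slopes the rate is $\sqrt{NT}$, also in designs where regularized CCE attains only $\sqrt N$.

Third, we show that the rank condition on mean loadings is a short-panel requirement when factors are strong. It can be dropped as soon as $T\to\infty$ (Corollary 1). For fixed $T$, the version we assume cannot be weakened (Theorem 4).

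The closest results are the following. De Vos and Stauskas (2024) and Stauskas and De Vos (2024) justify the cross-section bootstrap in large panels by showing that it reproduces the estimator's distribution. For fixed $T$, Westerlund et al. (2019) restrict the factor structure of the regressors, while Ahn et al. (2013) and Juodis and Sarafidis (2022) use a known or consistently estimated rank.

For large $T$, Bai (2009) and Moon and Weidner (2015) obtain the $\sqrt{NT}$ rate with strong factors, subject to bias correction. Zhu (2019) and Armstrong et al. (2022) allow arbitrarily weak factors at the cost of wider intervals. Chen and Freeman (2026) exploit factors that are strong in the covariates, and Freeman and Kristensen (2026) and Chen et al. (2026) also obtain normal inference in large panels. To our knowledge, no earlier procedure is uniformly normal across both fixed and large $T$ in the present model. Borrowed techniques are credited in Note 3.

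## 2. The Model

We observe $Q_i=(y_i,X_i,Z_i)$ for $i=1,\dots,N$. Here $y_i$ is $[T\times1]$, $X_i=(x_{i,1},\dots,x_{i,K})$ is $[T\times K]$, and $Z_i$ is $[T\times K_z]$. The matrix $Z_i$ holds the variables to be averaged, for example $Z_i=(y_i,X_i)$. The model is
$$y_i=X_i\beta+u_i,\qquad u_i=F\lambda_i+e_i,\qquad e_i=X_i\eta_i+\varepsilon_i. \tag{1}$$
The $[T\times R]$ matrix $F$ contains the factors, and $\eta_i$ is the deviation of the unit's slope from $\beta$.

We condition on all common shocks. Thus $F$ is non-random and $(Q_i,\lambda_i,\eta_i)$ is iid over $i$. Write
$$\mu=\mathrm E[Z_i],\qquad \Sigma_Z=\mathrm E[(Z_i-\mu)(Z_i-\mu)'].$$
The leading example is the design of Juodis (2022),
$$X_i=F\Lambda_i+F_\perp\Lambda_{i,\perp}+V_i,\qquad Z_i=FC_i+F_\perp C_{i,\perp}+U_i, \tag{2}$$
but none of our theorems assumes (2).

For a matrix $A$, let $P_A$ be the orthogonal projection on its column space $\mathrm{col}(A)$, and let $M_A=I-P_A$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_{op}$, and $\succeq$ is the positive semi-definite order. The pooled CCE estimator is
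$$\widehat\beta_{CCEP}=\Big(\sum_iX_i'M_{\overline Z}X_i\Big)^{-1}\sum_iX_i'M_{\overline Z}y_i,\qquad \overline Z=N^{-1}\sum_iZ_i .$$

All limits are taken as $N\to\infty$, with $K$, $K_z$ and a constant $\Delta<\infty$ held fixed. Except in Theorem 1, the data generating process (DGP) may change with $N$. A conclusion that holds along every such sequence holds uniformly.

## 3. The Cross-section Bootstrap

Draw $N$ units with replacement and recompute the estimator, including the averages. For a scalar parameter $\vartheta$, let $q^*(a)$ be the $a$-quantile of the resulting estimate $\widehat\vartheta^*$ given the data. The percentile interval is $[q^*(\alpha/2),q^*(1-\alpha/2)]$. We call it *conservative* if, for every $a\in(0,1/2)$,
$$\limsup \mathrm P\big(\vartheta<q^*(a)\big)\le a,\qquad \limsup \mathrm P\big(\vartheta>q^*(1-a)\big)\le a. \tag{3}$$

### 3.1. Non-normal Limits: Intuition

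Rotate the columns of $Z_i$ so that $\mu=(F,0)$, and write $\overline Z=(F,0)+N^{-1/2}(\Xi_1,\Xi_2)$. Then $P_{\overline Z}$ is close to the projection on $(F,\Xi_2)$, which stays random in the limit. This is the source of non-normality.

However, that projection does not change when $\Xi_2$ changes sign, and all other sampling errors enter linearly. The limit is therefore $\psi(G)$, with $G$ Gaussian and $\psi$ odd. The bootstrap estimate, centred at the true value, behaves like $\psi(G+G^*)$ for an independent copy $G^*$. Lemma 1 shows that these two facts imply (3), however non-linear $\psi$ is.

### 3.2. Fixed $T$

Consider any estimator $\widehat\theta\in\mathbb R^k$ that solves $k$ equations $\sum_ig(Q_i;\theta,P_{\overline Z})=0$. Let $\mathcal P_0$ be the compact set of orthogonal projections of rank $K_z$ whose range contains $\mathrm{col}(\mu)$. The target is $\vartheta=c'\theta_0$.

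**Assumption 3.1 (Estimating Equations).** *$T>K_z$ and the DGP are fixed.*

*(a) $\mathrm{Var}(\mathrm{vec}\,Z_i)$ is finite and positive definite.*

*(b) $\mathrm E[g(Q_i;\theta_0,P)]=0$ for every $P\in\mathcal P_0$.*

*(c) On an open neighbourhood of $\{\theta_0\}\times\mathcal P_0$, $g$ is continuously differentiable in $(\theta,P)$, and $g$ and its derivative have a square-integrable envelope.*

*(d) For every $P\in\mathcal P_0$, $\Gamma(P)=\mathrm E[\partial_\theta g(Q_i;\theta_0,P)]$ is non-singular, and $c'\Gamma(P)^{-1}g(Q_i;\theta_0,P)$ is not almost surely an affine function of $Z_i$.*

*(e) $\widehat\theta^*\to\theta_0$ in probability.*

Part (b) is the defining property of a CCE method: the equations are correct whenever the proxies span the factors. Suppose that $\mathrm{col}(F)\subset\mathrm{col}(\mu)$ and put $M=I-P$. Then (b) holds for $g=X_i'M(y_i-X_i\theta)$ under strict exogeneity. It also holds for the instrumental variables and non-linear regression analogues.

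Dynamic models are covered too. For an autoregression with homoscedastic, serially uncorrelated innovations, take
$$g=y_{i,-1}'Mu_i(\theta)-\frac{\mathrm{tr}(MB_\theta)}{T-K_z}\,u_i(\theta)'Mu_i(\theta),$$
where $u_i(\theta)=y_i-\theta y_{i,-1}$ and $(B_\theta)_{t,s}=\theta^{t-1-s}1\{s<t\}$. This correction is in the spirit of De Vos and Everaert (2021).

**Theorem 1.** *Under Assumption 3.1, whatever the rank of $\mu$, the percentile interval for $c'\theta_0$ is conservative and has length $\mathcal O_P(N^{-1/2})$.*

### 3.3. Arbitrary $T$

For the pooled estimator, no restriction on $T/N$ is needed.

**Assumption 3.2 (Pooled Estimator).** *$T=T_N>K_z$.*

*(a) $\mathrm E[e_ix_{i,k}']=0$ for all $k$.*

*(b) $\mathrm E[\|X_i\|^6+\|Z_i\|^6+\|F\lambda_i\|^6+\|e_i\|^6]\le\Delta T^3$.*

*(c) $\mathrm{Var}(\mathrm{vec}\,Z_i)\succeq I/\Delta$ and $\mathrm E[\mathrm{vec}(X_i)\mathrm{vec}(X_i)']\succeq I/\Delta$.*

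*(d) $\mathrm{col}(F)\subset\mathrm{col}(\mu)$, and every non-zero singular value of $\mu/\sqrt T$ is at least $1/\Delta$.*

**Theorem 2.** *Let Assumption 3.2 hold, and suppose that $\sqrt N\,c'(\widehat\beta_{CCEP}-\beta)$ does not tend to zero in probability along any subsequence. Then the percentile interval for $c'\beta$ is conservative and has length $\mathcal O_P(N^{-1/2})$.*

The extra hypothesis says that the rate is not faster than $\sqrt N$. This is the case that motivates regularization. Serial dependence and the number of factors in $F_\perp$ are unrestricted.

### 3.4. Weak Mean Loadings

Theorems 1 and 2 allow exactly redundant averages. Nearly redundant averages are a different matter, with or without regularization.

Fix $T\ge3$ and orthonormal vectors $F,F_\perp$. Let $\lambda_i\in\mathbb R$ and $v_i,\epsilon_i,U_i,U_i^\dagger\in\mathbb R^T$ be independent and standard normal. For $\sigma>0$, $\gamma\in\mathbb R$ and $j\in\{0,1\}$, set
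$$x_i=F_\perp\lambda_i+v_i,\qquad y_i=x_i\beta+F\lambda_i+\sigma\epsilon_i,$$
$$Z_i=\Big(F+\frac{j\gamma}{\sqrt N}F_\perp+U_i+\sigma U_i^\dagger,\ \ \frac{\gamma}{\sqrt N}F_\perp+U_i\Big). \tag{4}$$
Here $F=\mu(1,-j)'$ for every $\gamma$. The outcome's factor is strongly present in the averages, and only an irrelevant mean loading is weak.

**Proposition 1.** *Consider design (4).*

*(a) For $j=0$ and $\gamma=1$, the limsup of the coverage of the CCEP percentile interval tends to zero as $\sigma\downarrow0$.*

*(b) Fix $\sigma$. Suppose that, at $\gamma=0$, an interval has endpoints $\widehat\beta_v\pm(l+o_P(1))/\sqrt N$. Here $l$ is a constant, and $\widehat\beta_v$ is the pooled estimator with the single proxy $\overline Zv$, for a fixed $v$ with $v_1\ne0$. Then the infimum over $(j,\gamma)$ of its limiting coverage is zero.*

Part (b) describes the regularized estimator with any consistent rank selector. A better selection rule therefore cannot deliver uniformity.

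## 4. Uniform Inference

### 4.1. The Estimator

For a non-random weight matrix $W$, the pooled score has mean
$$\mathrm E[x_{i,k}'Wu_i]=\mathrm{tr}\big(WF\,\mathrm E[\lambda_ix_{i,k}']\big).$$
CCE makes $WF$ small. We also make $W\,\mathrm E[x_{i,k}\lambda_i']$ small, so that the two errors multiply. Neither set of proxies has to be of the right dimension.

Split the units into groups $\mathcal I_1,\mathcal I_2,\mathcal I_3$, whose sizes $n_1,n_2,n_3$ are fixed positive fractions of $N$. Fix an integer $J\ge1$.

**Step 1 (Averages).** Divide $\mathcal I_1$ into $J$ equal blocks. Let $\widehat F$ be an orthonormal basis for the columns of the $J$ block averages of $Z_i$. Set
$$L=\Big(I_T+\frac1{n_1}\sum_{i\in\mathcal I_1}(y_iy_i'+X_iX_i')\Big)^{-1/2},\qquad M=M_{L\widehat F}.$$

**Step 2 (Loading-weighted averages).** For $i\in\mathcal I_2$, let $\ell_i=\mathrm{vec}(\widehat F'(y_i,X_i))$, and put $\widehat S=n_2^{-1}\sum_{\mathcal I_2}\ell_i\ell_i'$. Set
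$$H_i=(MLX_i)\otimes(\ell_i'\widehat S^{-1/2}),\qquad H=\frac1{n_2}\sum_{i\in\mathcal I_2}H_i,$$
$$A=\Big[\frac1{n_2^2}\sum_{i\ne j}H_i'H_j\Big]_++\tau I,\qquad \tau=\frac{\sqrt T}{n_2}.$$
Here $[\cdot]_+$ replaces negative eigenvalues by zero.

**Step 3 (Weights).** For $\varrho\in[0,1]$, define
$$W_\varrho=L\widetilde W_\varrho L,\qquad \widetilde W_\varrho=M-(1-\varrho)P_H-\varrho HA^{-1}H',\qquad \widehat\Gamma_\varrho=\frac1{n_3}\sum_{i\in\mathcal I_3}X_i'W_\varrho X_i .$$
Use $W=W_{\widehat\varrho}$ and $\widehat\Gamma=\widehat\Gamma_{\widehat\varrho}$, where
$$\widehat\varrho=\min\Big\{1,\ \frac{\lambda_{\min}(\widehat\Gamma_0)}{2\|\widehat\Gamma_1-\widehat\Gamma_0\|}\Big\}.$$

**Step 4 (Estimation).** Compute
$$\widehat\beta=\widehat\Gamma^{-1}\frac1{n_3}\sum_{i\in\mathcal I_3}X_i'Wy_i,\qquad \widehat V=\widehat\Gamma^{-1}\Big(\frac1{n_3^2}\sum_{i\in\mathcal I_3}\widehat s_i\widehat s_i'\Big)\widehat\Gamma^{-1},\qquad \widehat s_i=X_i'W(y_i-X_i\widehat\beta).$$

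The matrix $L$ damps strong factors without counting them. With $\varrho=0$, the estimator is pooled CCE on the damped data, with $H$ as additional proxies. When $T$ is large, noise in $H$ attenuates that projection, and omitting the terms $i=j$ from $A$ undoes the attenuation. The safeguard $\widehat\varrho$ keeps $\widehat\Gamma$ invertible in short panels. It equals one with probability approaching one if $T\to\infty$.

The total number of proxy columns is at most $q=JK_z(1+K+K^2)$.

### 4.2. Assumptions

**Assumption 4.1 (Moments).** *(a) $q<T\le\Delta N$, $\|\beta\|\le\Delta$ and $\mathrm E\|Q_i\|^2\le\Delta T$. (b) $\mathrm E[\mathrm{vec}(X_i)\mathrm{vec}(X_i)']\succeq I/\Delta$. (c) Every scalar affine function $\phi$ of $(Q_i,\lambda_i)$ satisfies $\mathrm E\phi^8\le\Delta(\mathrm E\phi^2)^4<\infty$.*

**Assumption 4.2 (Errors).** *For some $\omega=\omega_N\ge0$ and all unit vectors $a$:*

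*(a) given $(X_i,\lambda_i,\eta_i)$, the variable $a'\varepsilon_i$ has mean zero, variance at least $1/\Delta$ and fourth moment at most $\Delta$;*

*(b) given $(X_i,\lambda_i)$, the variable $a'\eta_i$ has mean zero, variance at least $\omega^2/\Delta$ and fourth moment at most $\Delta\omega^4$.*

**Assumption 4.3 (Proxies).** *For some $\kappa_N\to\infty$, one of the following holds:*

*(a) $N\mu\mu'\succeq\kappa_NT\,P_F$;*

*(b) $N\mu\mu'+\Sigma_Z\succeq\kappa_N\sqrt T\,P_F$ and $J>R$.*

Assumption 4.1(c) holds for linear functions of independent innovations with bounded standardized eighth moments. It also holds for polynomials of bounded degree in normal variables. Assumption 4.2 allows heteroscedasticity and serial correlation, and $\omega=0$ gives homogeneous slopes.

The usual rank condition implies Assumption 4.3(a) with $\kappa_N$ proportional to $N$. Other directions in $\mu$ may be absent, weak or strong. In version (b), the left-hand side equals $N\,\mathrm E[\overline Z\,\overline Z']$, so a factor may reach the averages through their sampling noise. The estimator uses neither $\omega$ nor $\kappa_N$.

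### 4.3. Results

**Theorem 3.** *Along every sequence of DGPs satisfying Assumptions 4.1–4.3,*
$$\widehat V^{-1/2}(\widehat\beta-\beta)\xrightarrow{d}N(0,I_K).$$
*All eigenvalues of $\widehat V$ are of exact order $(NT)^{-1}+\omega^2N^{-1}$ in probability.*

Wald intervals thus have asymptotically exact coverage, uniformly. There is no bias term when $T/N$ has a positive limit, and no degenerate U-statistic. The variance order is that of least squares with observed factors. For $T\ge7$, design (4) is covered with $J=1$, uniformly over $|\gamma|\le\sqrt N$.

**Corollary 1.** *Let Assumptions 4.1 and 4.2 hold with $J>R$, and suppose that*
$$\mathrm E[Z_iZ_i']\succeq(T/\Delta)P_F. \tag{5}$$
*If $T\to\infty$ at any rate, the conclusion of Theorem 3 holds uniformly over $\mu$, including $\mu=0$.*

Condition (5) is the usual strong-factor condition. In design (2) it holds if $F'F/T$ and the second moment matrix of the stacked loadings have eigenvalues bounded away from zero, and $U_i$ has mean zero given the loadings. Not even $R\le K_z$ is required.

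The mechanism is the one that Juodis (2022) identifies as a problem. A factor with zero mean loadings enters the averages at the same order as the idiosyncratic noise. This is too little to estimate the factor consistently, but it is enough for Step 2.

For fixed $T$ the situation is different. If $\mu=FC$ with $F$ fixed, Assumption 4.3(a) says that $\sqrt N$ times the $R$th singular value of $C$ diverges. Divergence cannot be replaced by any finite lower bound.

**Theorem 4.** *Fix $T$ and $\kappa<\infty$. Let $K=K_z=R=1$ and $Z_i=X_i$, and let $\Delta$ be sufficiently large. Consider all sequences of DGPs that satisfy Assumptions 4.1 and 4.2, condition (5), and $N\mu\mu'\succeq\kappa TP_F$. No estimator $\widetilde\beta$ satisfies both*
$$\sqrt N(\widetilde\beta-\beta)=\mathcal O_P(1)\qquad\text{and}\qquad \mathrm P(\widetilde\beta\le\beta)\to1/2$$
*along all of them. In particular, no $\sqrt N$-consistent estimator has a uniformly standard normal $t$-ratio, whatever standard error is used.*

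## 5. Further Discussions

*Note 1* (**Which bootstrap interval**). Theorems 1 and 2 concern quantiles of the bootstrap estimate itself. They make no claim about the reflected ("basic") interval or about bootstrap standard errors. In the unrelated cube-root problem, Léger and MacGibbon (2006) found by simulation that percentile intervals over-cover while basic intervals under-cover. Kuchibhotla et al. (2024) also avoid estimating a limit distribution, using median unbiasedness and disjoint subsamples.

*Note 2* (**Scope**). Theorem 3 gives the optimal rate, but we do not claim the optimal constant. Sample splitting costs precision, and the requirement $T>q$ is demanding when $K$ is large. The theorem excludes weakly exogenous regressors, integrated factors and $T/N\to\infty$. Theorem 1 excludes the mean-group estimator with redundant averages, which violates the envelope condition. All results are asymptotic, and we report no simulations.

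*Note 3* (**Origin of the ingredients**).

- Projecting a low-rank term from both sides underlies Bai (2009) and Ahn et al. (2013).
- Weighted averages serve as proxies in Karabıyık et al. (2019) and Juodis and Sarafidis (2022).
- Products of errors under sample splitting are standard since Chernozhukov et al. (2018).
- Omitting own products comes from jackknife instrumental variables (Angrist et al., 1999).
- Armstrong et al. (2022) damp the large singular values of the regressors.
- The Lipschitz property in Lemma 1 appears in Bakry and Ledoux (1996).
- Lemma 3 is a version of the small-ball method of Koltchinskii and Mendelson (2015).
- Theorem 4 follows the limit-experiment approach of Hirano and Porter (2012).

## 6. Proofs

### 6.1. Notes

It suffices to prove each limit statement along a further subsequence of an arbitrary subsequence. We may therefore take population ranks to be constant, and $T$ to be either constant or divergent. Let $\Phi$ be the standard normal distribution function. We use three published results.

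**(R1)** If $\xi\sim N(0,I_m)$, $V$ is 1-Lipschitz and $V(\xi)$ has median zero, then $\mathrm P(V(\xi)\ge z)\le\Phi(-z)$ for $z>0$. This is Gaussian isoperimetry (Borell, 1975).

**(R2)** If $p$ is a non-zero polynomial of degree at most $d$ in $\xi\sim N(0,I_m)$, then $\mathrm P(|p|\le\epsilon(\mathrm Ep^2)^{1/2})\le Cd\epsilon^{1/d}$, with $C$ universal (Carbery and Wright, 2001).

**(R3)** Consider a class of functions that is Lipschitz in a bounded Euclidean parameter, with square-integrable envelope and Lipschitz constant. Its empirical process converges to a Gaussian process. Given the data, its bootstrap empirical process converges in probability to the same law (van der Vaart, 1998, Example 19.7 and Theorem 23.7).

### 6.2. Auxiliary Lemmas for the Bootstrap

**Lemma 1.** *Let $G,G^*$ be iid centred Gaussian elements of a separable Banach space. Let $\psi$ be Borel and odd, with $\mathrm P(\psi(G+G^*)=0)=0$. Then $U=\mathrm P(\psi(G+G^*)\le0\mid G)$ satisfies*
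$$\mathrm P(U\le a)\le a,\qquad \mathrm P(U\ge1-a)\le a\qquad\text{for all }a\in(0,1/2). \tag{6}$$
*Property (6) is preserved under convergence in distribution.*

*Proof of Lemma 1.* For the last claim, a limit $U$ satisfies $\mathrm P(U<a')\le a'$ by the portmanteau theorem. Let $a'\downarrow a$, and argue likewise in the upper tail.

Write $G=\sum_j\xi_jb_j$ and $G^*=\sum_j\xi_j^*b_j$ with iid standard normal coefficients. Let $f_m(z)$ be the conditional probability that $\psi(G+G^*)\le0$, given that the first $m$ coordinates of $\xi+\xi^*$ equal $z$. Oddness gives $f_m(-z)=1-f_m(z)$ almost everywhere.

Put $U_m(z)=\mathrm Ef_m(z+\xi^*_{1:m})\in(0,1)$. View $f_m$ as a test of size $U_m(z)$ under $N(z,I)$. By the Neyman–Pearson lemma,
$$U_m(\tilde z)\le\Phi\big(\Phi^{-1}(U_m(z))+\|\tilde z-z\|\big).$$
Hence $\Phi^{-1}\circ U_m$ is 1-Lipschitz. It is also odd, so it has median zero under $N(0,I)$. By (R1), $U_m(\xi_{1:m})$ satisfies (6). Martingale convergence gives $U_m(\xi_{1:m})\to U$ in $L^1$. □

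**Lemma 2.** *Let $\widehat\vartheta_1^*,\widehat\vartheta_2^*,\dots$ be conditionally independent bootstrap replicates. Suppose that variables $U_N^\circ\in[0,1]$ satisfy (6), and that for every $B$,*
$$\mathrm P(\widehat\vartheta_1^*\le\vartheta,\dots,\widehat\vartheta_B^*\le\vartheta)-\mathrm E[(U_N^\circ)^B]\to0 .$$
*Then (3) holds.*

*Proof of Lemma 2.* Let $U_N=\mathrm P(\widehat\vartheta^*\le\vartheta\mid\text{data})$. The displayed probability equals $\mathrm E[U_N^B]$. Moments determine laws on $[0,1]$, so $U_N$ and $U_N^\circ$ have the same subsequential limits, and these satisfy (6). The event $\vartheta<q^*(a)$ implies $U_N\le a$, and $\vartheta>q^*(1-a)$ implies $U_N\ge1-a$. Apply the portmanteau theorem to these closed sets. □

### 6.3. The Unregularized Estimators

Let $w_i$ be the number of times that unit $i$ is drawn. The estimators are invariant to rotations of the columns of $Z_i$, so take $\mu=(\mu_1,0)$ with $\mu_1$ of full column rank. Write
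$$(\Xi_1,\Xi_2)=N^{-1/2}\sum_iw_i(Z_i-\mu).$$
The bootstrap projection $P^*$ is the projection on $(\mu_1+N^{-1/2}\Xi_1,\Xi_2)$. Let $P_0$ be the projection on $(\mu_1,\Xi_2)$.

In both theorems, the length claim follows from tightness of $\sqrt N(\widehat\vartheta^*-\vartheta)$ and Markov's inequality.

*Proof of Theorem 1.* For $P\in\mathcal P_0$, put $\Psi(P)=N^{-1/2}\sum_iw_ig(Q_i;\theta_0,P)$. By Assumption 3.1(b), $S=(\Xi_1,\Xi_2,\Psi)$ is the sum of an empirical process and its bootstrap version. By (R3), $B$ replicates of $S$ converge jointly to $(G+G_b)_{b\le B}$, where $G,G_1,\dots,G_B$ are iid centred Gaussian. By (a), the limit of $(\mu_1,\Xi_2)$ has full column rank almost surely.

The map from a full-rank matrix to its projection is smooth. Hence
$$\sqrt N(P^*-P_0)=\dot P(\Xi_1,\Xi_2)+o_P(1),$$
where $\dot P$ is the derivative of that map at $(\mu_1,\Xi_2)$ in the direction $(\Xi_1,0)$. The map is invariant to a sign change of the second block. Therefore $P_0$ is even in $\Xi_2$, while $\dot P$ is linear in $\Xi_1$ and even in $\Xi_2$.

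Expand the estimating equations around $(\theta_0,P_0)$. By (c), the weighted averages of the derivatives converge uniformly on a compact neighbourhood of $\{\theta_0\}\times\mathcal P_0$. Together with (d) and (e), this gives $\sqrt N(\widehat\vartheta^*-\vartheta)=\psi(S)+o_P(1)$, where
$$\psi(S)=-c'\Gamma(P_0)^{-1}\big\{\Psi(P_0)+D(P_0)[\dot P]\big\},\qquad D(P)=\mathrm E[\partial_Pg(Q_i;\theta_0,P)].$$
Set $\psi=0$ where $(\mu_1,\Xi_2)$ is rank deficient. Then $\psi$ is odd, and it is continuous at almost every value of the limit.

Condition the Gaussian limit on $(\Xi_1,\Xi_2)$. Then $\psi$ is normal. Its variance is the residual variance from the linear regression of $c'\Gamma(P)^{-1}g(Q_i;\theta_0,P)$ on $Z_i$ and a constant, evaluated at $P=P_0$. This is positive by (d), so the limit has no atom at zero. The hypothesis of Lemma 2 now follows from the continuous mapping theorem, with $U_N^\circ$ equal to the variable $U$ of Lemma 1. □

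*Proof of Theorem 2.* Divide all $T$-vectors by $\sqrt T$. By Assumption 3.2(d), we may take $F=\mu_1$ and redefine $\lambda_i$, which then has bounded sixth moments. The array
$$g_i=\big(Z_i-\mu,\ (e_ix_{i,k}')_k,\ (x_{i,k}'e_i)_k\big)$$
has mean zero, and $\mathrm E\|g_i\|^3$ is bounded uniformly in $T$. Write
$$S=N^{-1/2}\sum_iw_ig_i=(\Xi_1,\Xi_2,(\Psi_k)_k,(h_k)_k).$$
Let $G,G_1,G_2,\dots$ be iid centred Gaussian with the covariance of $g_i$.

For a fixed value of $S$, put $M_0=I-P_0$ and define
$$\Gamma=\mathrm E[X_i'M_0X_i],\qquad b_k=h_k-\mathrm{tr}(P_0\Psi_k)-\mathrm E[x_{i,k}'M_0\Xi_1\lambda_i],\qquad \psi(S)=c'\Gamma^{-1}b .$$
The function $\psi$ is odd.

*(i) Polynomial form.* Let $p_0=\det((F,\Xi_2)'(F,\Xi_2))$. By the adjugate formula, $p_0\Gamma$ and $p_0b$ are homogeneous polynomials in $S$. Hence $\psi=p_1/p_2$, where
$$p_1=c'\mathrm{adj}(p_0\Gamma)\,p_0b,\qquad p_2=\det(p_0\Gamma).$$
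Each $p_j$ is a sum of boundedly many products of multilinear forms of bounded degree and norm. Thus $p=(p_0,p_1,p_2)$ and its derivatives are bounded on balls, uniformly in $N$ and $T$.

*(ii) Gaussian replacement.* Take $B$ replicates $S_1,\dots,S_B$, and condition on their weights $\mathbf w_i\in\mathbb R^B$. The stacked vector is a sum of the independent centred terms $N^{-1/2}\mathbf w_i\otimes g_i$.

Replace the $g_i$ one at a time by Gaussian vectors with the same covariance. For a test function with three bounded derivatives, Taylor's theorem bounds the total error by a constant times $N^{-3/2}\sum_i\|\mathbf w_i\|^3=o_P(1)$. The constant does not depend on the dimension.

The resulting Gaussian vector has covariance $(N^{-1}\sum_i\mathbf w_i\mathbf w_i')\otimes\mathrm{Var}(g_i)$. The first factor tends in probability to $I_B+\mathbf 1\mathbf 1'$. Taking its square root couples this vector with $(G+G_b)_{b\le B}$, up to an error of norm $o_P(1)$.

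All norms are $\mathcal O_P(1)$, so test functions may be multiplied by a smooth cut-off in the squared norm. It follows that $(p(S_b))_{b\le B}$ and $(p(G+G_b))_{b\le B}$ are tight and have the same subsequential limits. The same argument with $w_i\equiv1$ compares $p(S)$ with $p(G)$.

*(iii) Denominators.* By Assumption 3.2(c), the Gaussian version of $\Xi_2$ contains an independent summand with iid $N(0,1/(\Delta T))$ entries. The squared distance of each column from the span of $F$ and the preceding columns therefore stochastically dominates $\chi^2_{T-K_z+1}/(\Delta T)$.

The determinant $p_0$ is $\det(F'F)$ times the product of these squared distances. Since $(T-K_z)/T\ge1/(K_z+1)$, it is bounded away from zero in probability. Also $\Gamma\succeq(T-K_z)I/(\Delta T)$, so the same is true of $p_2$. By (ii), both statements hold at $S$.

*(iv) Expansion.* Step (iii) gives $\|P^*-P_0\|=\mathcal O_P(N^{-1/2})$. With $M^*=I-P^*$, we have $M^*F=-N^{-1/2}M^*\Xi_1$. Hence
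$$N^{-1/2}\sum_iw_ix_{i,k}'M^*u_i=h_k-\mathrm{tr}(P^*\Psi_k)-N^{-1}\sum_iw_ix_{i,k}'M^*\Xi_1\lambda_i .$$
The weighted averages of $x_{i,k}\lambda_i'$, $x_{i,k}x_{i,l}'$ and $x_{i,k}'x_{i,l}$ are within $\mathcal O_P(N^{-1/2})$ of their means in Frobenius norm. Since $\|P^*\|^2\le K_z$, we obtain
$$\sqrt N\,c'(\widehat\beta^*_{CCEP}-\beta)=\psi(S)+o_P(1).$$
With $w_i\equiv1$, the same expansion holds for the original estimator.

*(v) No mass at zero.* If $\mathrm E[p_1(G)^2]\to0$ along a subsequence, then (ii)–(iv) give $\sqrt N\,c'(\widehat\beta_{CCEP}-\beta)\to0$ in probability, which is excluded. Hence (R2) and homogeneity show that no subsequential limit of $p_1(G+G_b)$ has an atom at zero. Lemma 2 therefore applies with $U_N^\circ=\mathrm P(\psi(G+G_1)\le0\mid G)$, which satisfies (6) by Lemma 1. □

*Proof of Proposition 1.* (a) Repeat the expansion in (iv), with $F_\perp+\Xi_2$ as the second proxy. In the limit, the numerator of $\sqrt N(\widehat\beta^*_{CCEP}-\beta)$ is
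$$-F_\perp'M_0\Xi_2+\sigma Y,\qquad M_0=M_{(F,F_\perp+\Xi_2)},$$
where the law of $(\Xi_2,Y)$ does not depend on $\sigma$. The denominator is positive.

Since $M_0\Xi_2=-M_0F_\perp$, the first term equals $F_\perp'M_0F_\perp$. This is almost surely positive for $T\ge3$. So $\limsup\mathrm P(\widehat\beta^*_{CCEP}\le\beta)$ tends to zero with $\sigma$. Coverage requires the conditional probability of this event to be at least $\alpha/2$. Markov's inequality completes the argument.

(b) For fixed $(j,\gamma)$, the design is contiguous to the one with $\gamma=0$, so the endpoints keep their form. The proxy is proportional to
$$F+N^{-1/2}\big\{(j+v_2/v_1)\gamma F_\perp+\text{centred noise}\big\}.$$
Hence $\sqrt N(\widehat\beta_v-\beta)$ is asymptotically normal with mean $-(j+v_2/v_1)\gamma/T$ and a variance free of $(j,\gamma)$. For at least one $j$, this mean diverges with $\gamma$. □

### 6.4. Auxiliary Lemmas for Uniform Inference

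Assumptions 4.1–4.3 are maintained in this subsection. Let $\overline{\mathrm E}$ denote expectation over a fresh unit, whose index we drop, holding fixed everything computed from $\mathcal I_1$ and $\mathcal I_2$. We write $a\lesssim b$ for $a\le\mathcal O_P(1)\,b$.

**Lemma 3.** *(i) $\|L\,\overline{\mathrm E}[yy'+XX']\,L\|_{op}=\mathcal O_P(1)$. (ii) For $r=1,2$, the sum of the $T-q$ smallest eigenvalues of $L^{2r}$ is $\gtrsim T$.*

*Proof of Lemma 3.* Let $d_i$ be a column of $(y_i,X_i)$, and put
$$\chi=\sup_{\|v\|\le1}\Big(\overline{\mathrm E}|v'd|-n_1^{-1}\sum_{\mathcal I_1}|v'd_i|\Big).$$
Symmetrization and the contraction inequality give $\mathrm E\chi\le2(\mathrm E\|d_i\|^2/n_1)^{1/2}=\mathcal O(1)$. By Hölder's inequality and Assumption 4.1(c), for all $v$,
$$(\overline{\mathrm E}(v'd)^2)^{1/2}\le C\,\overline{\mathrm E}|v'd|\le C\Big(n_1^{-1}\sum_{\mathcal I_1}(v'd_i)^2\Big)^{1/2}+C\chi\|v\|\le C(1+\chi)\|L^{-1}v\| .$$
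This proves (i).

The eigenvalues of $L^2$ are $(1+s_j)^{-1}$, with $s_j\ge0$ and $\sum_js_j\lesssim T$. Part (ii) follows from Jensen's inequality and $T-q\ge T/(q+1)$. □

**Lemma 4.** *Let $t$ be the smallest number such that $\|M_{\widehat F}f\|\le t\|\widehat F'f\|$ for all $f\in\mathrm{col}(F)$. Then $t=o_P(T^{1/4})$.*

*Proof of Lemma 4.* Let $\overline Z_j$ be the average over block $j$, and put $Y_j=\sqrt N(\overline Z_j-\mu)$. Then $\|Y_j\|\lesssim\sqrt T$. All bounds below are uniform over unit vectors $f\in\mathrm{col}(F)$. We use the fact that $BB'\succeq k\,ff'$ implies $f=B\theta$ for some $\theta$ with $\|\theta\|^2\le1/k$.

Under Assumption 4.3(a), $f=\sqrt N\mu\theta$ with $\|\theta\|^2\le(\kappa_NT)^{-1}$. Hence $\|M_{\widehat F}f\|\le\|Y_1\theta\|\lesssim\kappa_N^{-1/2}$, and $t=o_P(1)$.

Under Assumption 4.3(b), we first show that
$$\|f'Y_1\|^2\lesssim f'\Sigma_Zf\lesssim T\|\widehat F'f\|^2. \tag{7}$$
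Vectors with $f'\Sigma_Zf=0$ satisfy $f'Y_j=0$ almost surely. Let the columns of $F_1$ be a basis of a complement of these vectors in $\mathrm{col}(F)$, normalized so that $F_1'\Sigma_ZF_1=I_r$, where $r\le R$.

By Lyapunov's theorem, along a subsequence the matrices $F_1'Y_j$ converge to iid centred Gaussian matrices $N_j$. Here $\mathrm E[N_jN_j']$ is a positive multiple of $I_r$. Tightness gives the first inequality in (7).

The differences $N_j-N_1$ have the same joint column space as $J-1\ge r$ orthonormal contrasts, which are iid copies of $N_1$. If the copies used so far span a proper subspace, take a unit vector $a$ orthogonal to it. For the next copy $\widetilde N$, the Gaussian vector $a'\widetilde N$ is non-zero almost surely, so the rank increases. The differences therefore have rank $r$ almost surely, and
$$f'\Sigma_Zf\lesssim\sum_j\|f'(Y_j-Y_1)\|^2 .$$
The columns of $Y_j-Y_1$ lie in $\mathrm{col}(\widehat F)$ and have norm $\lesssim\sqrt T$. This proves (7).

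Now put $\delta=T^{1/4}\kappa_N^{-1/2}$. Write $f=\sqrt N\mu\theta_1+\Sigma_Z^{1/2}\theta_2$ with $\|\theta_1\|,\|\theta_2\|\le\delta/\sqrt T$. The vector $v=\sqrt N\,\overline Z_1\theta_1$ lies in $\mathrm{col}(\widehat F)$, and
$$f-v=\Sigma_Z^{1/2}\theta_2-Y_1\theta_1 .$$
Hence $\|M_{\widehat F}f\|\le\|f-v\|\lesssim\delta$. By (7), $|f'(f-v)|\lesssim\delta\|\widehat F'f\|$. It follows that
$$1=f'v+f'(f-v)\lesssim(1+\delta)\|\widehat F'f\| .$$
Therefore $t\lesssim\min(1,\delta)(1+\delta)\le2\delta$. □

The next lemma is the main step. Let $S=\overline{\mathrm E}[\ell\ell']$, which is positive definite by Assumptions 4.1(b) and 4.2(a). Let $H_i^\circ$ be $H_i$ with $S$ in place of $\widehat S$, and put $\nu^\circ=\mathrm E[H_i^\circ\mid\mathcal I_1]$. No condition is placed on the rank or the singular values of $\nu^\circ$.

**Lemma 5.** *Let $b$ be a $T$-vector determined by $\mathcal I_1$. Then*
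$$\|b'\widetilde W_1\nu^\circ\|\lesssim\sqrt\tau\,\|b\|,\qquad \|HA^{-1}H'\|_{op}\lesssim\sqrt T .$$
*If $T$ is bounded, the first bound also holds for $\widetilde W_0$.*

*Proof of Lemma 5.* Condition on $\mathcal I_1$ and write $n=n_2$. Each column of $H_i^\circ$ has the form $MLx_{i,k}\phi_i$, where $\phi_i$ is linear in $Q_i$ with unit second moment. By Cauchy–Schwarz, Assumption 4.1(c) and Lemma 3, its second moment matrix has spectral norm $\mathcal O_P(1)$.

Assumption 4.1(c) also gives $S^{-1/2}\widehat SS^{-1/2}\to I$ in probability. Hence $H_i=H_i^\circ\Upsilon$ for a matrix $\Upsilon$ with $\|\Upsilon\|+\|\Upsilon^{-1}\|=\mathcal O_P(1)$. Put $\nu=\nu^\circ\Upsilon$ and $\xi=H-\nu$. Second moment calculations for $H_i^\circ$ give
$$\|\nu\|\lesssim1,\qquad \|b'\xi\|\lesssim\frac{\|b\|}{\sqrt n},\qquad \|\xi\|^2\lesssim\frac Tn,\qquad \Big\|\frac1{n^2}\sum_{i\ne j}(H_i-\nu)'(H_j-\nu)\Big\|\lesssim\tau. \tag{8}$$
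For the last bound, inner products of centred columns from different units have variance $\lesssim T$, and different unordered pairs are uncorrelated.

The projection $P_\nu=P_{\nu^\circ}$ has bounded rank and is determined by $\mathcal I_1$. So $\zeta=P_\nu\xi$ satisfies $\|\zeta\|\lesssim n^{-1/2}\le\sqrt\tau$. Put $H_0=P_\nu H=\nu+\zeta$. By (8),
$$\frac1{n^2}\sum_{i\ne j}H_i'H_j=\Big(1-\frac1n\Big)(\nu'\nu+\nu'\zeta+\zeta'\nu)+\mathcal O_P(\tau)=H_0'H_0+\mathcal O_P(\tau).$$
The negative part of this matrix is $\mathcal O_P(\tau)$. Therefore
$$A=H_0'H_0+E,\qquad \|E\|\lesssim\tau,\qquad A\succeq\tau I,$$
and it follows that $\|H_0A^{-1/2}\|\lesssim1$.

Since $H=H_0+M_\nu\xi$, the bounds in (8) give
$$\|b'HA^{-1/2}\|\lesssim\|b\|,\qquad \|HA^{-1/2}\|^2\lesssim1+\frac{T}{n\tau}\lesssim\sqrt T .$$
This proves the second claim.

Next, $M\nu=\nu$ and $H'\nu=H_0'(H_0-\zeta)=A-E-H_0'\zeta$. Hence
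$$\widetilde W_1\nu=\nu-HA^{-1}H'\nu=-\xi+(HA^{-1/2})\,A^{-1/2}(E+H_0'\zeta).$$
The factor $A^{-1/2}(E+H_0'\zeta)$ is $\mathcal O_P(\sqrt\tau)$. Premultiplying by $b'$ and postmultiplying by $\Upsilon^{-1}$ proves the first claim.

Finally, $\widetilde W_0$ is a projection that annihilates $H$. Thus $\|\widetilde W_0\nu\|\le\|\xi\|$, which is $\mathcal O_P(\sqrt\tau)$ for bounded $T$. □

**Lemma 6.** *Let $\sigma_N^2=T+\omega^2T^2$. Then $\|\overline{\mathrm E}[X'W_1u]\|=o_P(\sigma_N/\sqrt N)$. If $T$ is bounded, the same holds for $W_0$.*

*Proof of Lemma 6.* By Lemma 4, with probability approaching one there is a matrix $D$ with $\|D\|_{op}\le t$ such that $f=(\widehat F+D)\widehat F'f$ on $\mathrm{col}(F)$. Since $ML\widehat F=0$,
$$MLF\lambda=B\widehat F'F\lambda,\qquad B=MLD,\qquad \|B\|_{op}\le t .$$
Put $S_u=\overline{\mathrm E}[\widehat F'uu'\widehat F]$, which is positive definite. Using $\overline{\mathrm E}[ex_k']=0$ and $\widetilde W_1=M\widetilde W_1M$, we get
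$$\overline{\mathrm E}[x_k'W_1u]=\mathrm{tr}\Big\{(BS_u^{1/2})'\,\widetilde W_1\,\overline{\mathrm E}[MLx_ku'\widehat F]S_u^{-1/2}\Big\}. \tag{9}$$

Each entry of $S_u^{-1/2}\widehat F'u$ is linear in $\ell$ and has unit second moment. So each column of $\overline{\mathrm E}[MLx_ku'\widehat F]S_u^{-1/2}$ equals $\nu^\circ a$ for a unit vector $a$. The matrix $BS_u^{1/2}$ is determined by $\mathcal I_1$. By Lemma 5, (9) is $\lesssim\sqrt\tau\,\|BS_u^{1/2}\|$ in absolute value.

Assumption 4.2 gives $\|\overline{\mathrm E}[ee']\|_{op}\lesssim1+\omega^2T$ and $\overline{\mathrm E}[F\lambda\lambda'F']\preceq\overline{\mathrm E}[uu']$. The second fact gives $\overline{\mathrm E}\|F\lambda\|^2\lesssim T$. With Lemma 3 and bounded $R$, it also gives $\overline{\mathrm E}\|LF\lambda\|^2\lesssim1$. Consequently,
$$\|BS_u^{1/2}\|^2=\overline{\mathrm E}\|MLF\lambda\|^2+\overline{\mathrm E}\|B\widehat F'e\|^2\lesssim\min(1,t^2T)+t^2(1+\omega^2T).$$
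Using $\min(1,x)\le x^{1/3}$, we conclude that
$$\frac{\sqrt N}{\sigma_N}\,\big|\overline{\mathrm E}[x_k'W_1u]\big|\lesssim T^{-1/4}\big\{\min(1,t\sqrt T)+t\big\}\le(tT^{-1/4})^{1/3}+tT^{-1/4}=o_P(1).$$
The proof for $W_0$ with bounded $T$ is identical. □

### 6.5. Uniform Normality

*Proof of Theorem 3.* Put $\Gamma_\varrho=\overline{\mathrm E}[X'W_\varrho X]$ and $s_\varrho=X'W_\varrho u$. Let $\varrho_0$ be defined as $\widehat\varrho$, with $\Gamma_0,\Gamma_1$ in place of their estimates. It is determined by $\mathcal I_1$ and $\mathcal I_2$.

*(i) Upper bounds.* By Lemma 5, $I-\widetilde W_\varrho$ has rank at most $q$ and norm $\lesssim\sqrt T$. So the eigenvalues $d_j$ of $\widetilde W_\varrho$ satisfy, uniformly in $\varrho$,
$$\sum_j|d_j|\lesssim T,\qquad \sum_jd_j^2\lesssim T .$$
For every unit vector $v$, the variable $v'Lx_k$ has eighth moment $\lesssim1$, uniformly in $v$. Expand in the eigenvectors of $\widetilde W_\varrho$ and apply Minkowski's inequality. Since $\|L\|_{op}\le1$,
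$$\overline{\mathrm E}\|X'W_\varrho X\|^4\lesssim T^4,\qquad \overline{\mathrm E}\|W_\varrho X\|^4\lesssim T^2. \tag{10}$$

Write $LF\lambda=\sum_{r\le R}b_r\phi_r$, where the $\phi_r$ are linear in $\lambda$ and orthonormal in $L^2$. Then $\sum_r\|b_r\|^2\lesssim1$. Cauchy–Schwarz and Assumption 4.1(c) give
$$\overline{\mathrm E}\|X'W_\varrho F\lambda\|^4\lesssim\|\widetilde W_\varrho\|_{op}^4\lesssim T^2 .$$
Together with (10) and Assumption 4.2, this yields
$$\overline{\mathrm E}\|s_\varrho\|^4\lesssim\sigma_N^4. \tag{11}$$

*(ii) The Hessian.* The projection $\widetilde W_0$ has rank at least $T-q$. By Assumption 4.1(b) and Lemma 3,
$$\lambda_{\min}(\Gamma_0)\ge\mathrm{tr}(\widetilde W_0L^2)/\Delta\gtrsim T .$$
By the definition of $\varrho_0$, also $\lambda_{\min}(\Gamma_{\varrho_0})\gtrsim T$. Lemmas 3 and 5 give $\|\Gamma_1-\Gamma_0\|\lesssim\sqrt T$. By (10), $\sup_\varrho\|\widehat\Gamma_\varrho-\Gamma_\varrho\|\lesssim T/\sqrt N$.

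If $T\to\infty$, it follows that $\widehat\varrho=\varrho_0=1$ with probability approaching one.

If $T$ is constant, then $\widehat\varrho-\varrho_0=o_P(1)$. By Lemma 6 and (11), the averages of $s_0$ and $s_1$ over $\mathcal I_3$ are both $\mathcal O_P(N^{-1/2})$. Replacing $\widehat\varrho$ by $\varrho_0$ then changes $\widehat\beta$ by $o_P(N^{-1/2})$ and $\widehat V$ by $o_P(N^{-1})$.

In either case we may work with $W=W_{\varrho_0}$, $\Gamma=\Gamma_{\varrho_0}$ and $s=s_{\varrho_0}$.

*(iii) The score variance.* Let $\Omega$ be the variance of $s$ given $\mathcal I_1$ and $\mathcal I_2$. For a unit vector $c$, successive conditioning in Assumption 4.2 gives
$$c'\Omega c\ge\Delta^{-1}\overline{\mathrm E}\|WXc\|^2+\Delta^{-1}\omega^2\,\overline{\mathrm E}\|X'WXc\|^2\ge\Delta^{-2}\|W\|^2+\Delta^{-1}\omega^2\|\Gamma c\|^2 .$$
The matrix $L^2-W$ has rank at most $q$. The Eckart–Young theorem and Lemma 3(ii) therefore give $\|W\|^2\gtrsim T$. With (11), all eigenvalues of $\Omega$ are of exact order $\sigma_N^2$.

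*(iv) Conclusion.* Given $\mathcal I_1$ and $\mathcal I_2$, the scores $s_i$ on $\mathcal I_3$ are iid. Their standardized fourth moments are $\mathcal O_P(1)$, and their mean is negligible by Lemma 6. Lyapunov's theorem, applied conditionally, gives
$$V^{-1/2}(\widehat\beta-\beta)\xrightarrow{d}N(0,I_K),\qquad V=\Gamma^{-1}\Omega\Gamma^{-1}/n_3 .$$
The eigenvalues of $V$ are of exact order $\sigma_N^2/(NT^2)=(NT)^{-1}+\omega^2N^{-1}$.

By (11) and Lemma 6, $n_3^{-1}\sum s_is_i'=\Omega+o_P(\sigma_N^2)$. By (10),
$$n_3^{-1}\sum\|\widehat s_i-s_i\|^2\lesssim T^2\|\widehat\beta-\beta\|^2\lesssim\sigma_N^2/N .$$
Hence $\widehat V^{-1/2}V^{1/2}\to I_K$ in probability. □

*Proof of Corollary 1.* We have $N\mu\mu'+\Sigma_Z\succeq\mathrm E[Z_iZ_i']$. So (5) implies Assumption 4.3(b) with $\kappa_N=\sqrt T/\Delta$. □

### 6.6. Fixed $T$ Impossibility

*Proof of Theorem 4.* For $m,b\in\mathbb R^T$, consider the designs
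$$x_i\sim N(m/\sqrt N,I_T),\qquad y_i=N^{-1/2}\mathrm{diag}(b)\,x_i+\varepsilon_i,$$
with $\varepsilon_i\sim N(0,I_T)$ independent of $x_i$.

Let $f_t$ be the $t$th coordinate vector. Take $m=rf_t$ and $b=h\mathbf 1+\theta f_t$, with $r\ge\sqrt{\kappa T}$ and $h,\theta\in\mathbb R$. This is model (1) with
$$\beta=h/\sqrt N,\qquad F=f_t,\qquad \lambda_i=\theta x_{i,t}/\sqrt N,\qquad \eta_i=0,$$
where $x_{i,t}=f_t'x_i$. It satisfies the conditions of the theorem for large $N$.

Suppose that $\widetilde\beta$ has the two stated properties. The family indexed by $(m,b)$ is locally asymptotically normal with identity information. By contiguity, $\sqrt N\widetilde\beta$ is tight at $(0,0)$. Along a subsequence it converges jointly with the central sequence to $(Y,\xi,\zeta)$, where $(\xi,\zeta)\sim N(0,I_{2T})$. By Le Cam's third lemma, its limit law under $(m,b)$ is
$$\mathrm P_{m,b}(Y\in\cdot)=\mathrm E\Big[1\{Y\in\cdot\}\exp\big(m'\xi+b'\zeta-\tfrac12\|m\|^2-\tfrac12\|b\|^2\big)\Big].$$
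These laws have the same atoms, and their probabilities are real analytic in $(m,b)$.

Let $h$ be a non-atom. Asymptotic median unbiasedness gives
$$\mathrm P_{rf_t,\,h\mathbf 1+\theta f_t}(Y\le h)=\tfrac12$$
for all $t$, all $\theta$ and all $r\ge\sqrt{\kappa T}$. By analyticity, the identity extends to $r=0$. Hence the function $b\mapsto\mathrm P_{0,b}(Y\le h)$ equals $1/2$ at $b=h\mathbf 1$, and all its partial derivatives vanish there.

Write $\mathrm P_s=\mathrm P_{0,s\mathbf 1}$. The second derivative in $s$ of the probability of any event is at most $2T$ in absolute value. So for non-atoms $h<s$,
$$\mathrm P_s(h<Y\le s)=\tfrac12-\mathrm P_s(Y\le h)\le T(s-h)^2 .$$
For $s$ in a bounded interval, the likelihood ratio $d\mathrm P_0/d\mathrm P_s$ has a bounded fourth moment under $\mathrm P_s$. Hölder's inequality then gives
$$\mathrm P_0(h<Y\le s)\le C(s-h)^{3/2}.$$
Summing over partitions with mesh tending to zero shows that $\mathrm P_0$ gives no mass to any bounded interval. This contradicts tightness. □
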